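\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Vol}{Vol}

\title{Adjusting the Noise to the Query: Zonoid Regions Determine the\\ Smallest Private Confidence Region on Every Convex Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small a confidence region for a $k$-dimensional sum query can be under DP$(\eps,\delta)$, when the rows of a large dataset range over an arbitrary convex body and all mechanisms are allowed. The answer is a geometric quantity: the largest volume of a zonoid trimmed region of a distribution on the sensitivity body, at depth roughly $\delta/\eps$. For $\eps\le1$ and $\delta\le1/100$ it gives the $k$th root of the optimal volume up to a constant factor. The factor tends to one as $k\to\infty$ and $\eps,\delta\to0$, uniformly over all domains and all ratios $\delta/\eps$. The optimum is attained by a new mechanism with bounded log-concave noise. We also bound what an analyst can gain by adjusting the query, linearly or not, when the agency uses the Gaussian mechanism. On a box, rescaling the coordinates is essentially optimal among all mechanisms. On other domains every adjustment can lose a factor of order $\sqrt{\log(\eps/\delta)}$ per coordinate.
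\end{abstract}

\section{Introduction}
An agency holds a dataset $S=(S_1,\ldots,S_n)$ with one row per individual. The rows lie in a convex body $C\subset\R^k$, that is, a compact convex set with nonempty interior. An analyst wants a confidence region for the query $f(S)=\sum_iS_i$. Averages and other linear functions of the rows reduce to this case on replacing $C$ by its image. We write $S\sim S'$ if the two datasets differ in one row. The possible values of $f(S)-f(S')$ then form the \emph{sensitivity body} $K=C-C$. A randomized mechanism $\M$ is DP$(\eps,\delta)$ if
\[
P(\M(S)\in E)\le e^\eps P(\M(S')\in E)+\delta
\]
for all $S\sim S'$ in $C^n$ and all measurable $E$.

Shoham and Rinott \cite{SR} showed that an analyst facing the Gaussian mechanism can reduce the volume of the confidence region by transforming the query, and they found the best rescaling of the coordinates when $K$ is a box. Their work suggests two questions. What is the smallest volume that privacy permits, over all mechanisms and on a general domain? How close can one get to it by adjusting the query alone?

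Our main result answers the first question. For a probability measure $\nu$ on $K$, let $D_\beta(\nu)$ be the set of means of the subpopulations that make up a fraction $\beta$ of $\nu$. The smallest volume $V$ of a private region of level $1-\alpha$ satisfies
\begin{equation}\label{eq:informal}
V^{1/k}\;\approx\;k\,\sup_{\nu,\beta}\ \frac{\Vol(D_\beta(\nu))^{1/k}}{\eps+\delta/((1-\alpha)\beta)} .
\end{equation}
The two sides agree up to a constant factor for $\eps\le1$ and $\delta\le 1/100$, and their ratio tends to one as $k\to\infty$ and $\eps+\delta\to0$, uniformly in $C$ (Theorem \ref{th:main}). The second question is treated in Sections \ref{sec:gauss} and \ref{sec:examples}.

\textbf{Some related work}: For $\delta=0$, Hardt and Talwar \cite{HT} introduced the $K$-norm mechanism and a lower bound of order $k\Vol(K)^{1/k}/\eps$. This is the limit of \eqref{eq:informal} as $\delta\to0$. Awan and Slavkovi\'c \cite{AS} compare $K$-norm mechanisms by volume. For $\delta>0$ and general $K$, the known results concern correlated Gaussian noise. Nikolov, Talwar and Zhang \cite{NTZ} build it from smallest enclosing ellipsoids and show that its mean squared error is optimal up to factors polylogarithmic in $k$ and $1/\delta$. Later work \cite{ENU,NT} narrows the gap for large datasets and for unbiased mechanisms, but a factor depending on $\delta$ remains.

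The dependence on $\delta$ is known for particular bodies. Steinke and Ullman \cite{SU} find it up to constants for the cube. Geng et al.\ \cite{Geng} prove that truncated Laplace noise is asymptotically optimal for $k=1$ under high privacy. Wei, Bienstock and Polychroniadou \cite{WBP} prove that for the Euclidean ball, fixed $\eps$ and small $\delta$, Gaussian noise asymptotically has the least mean squared error among additive noises; see also \cite{DSZ}.

The present paper differs from this work in three ways. First, it covers every convex domain, with no gap depending on $k$ or $\delta$. Second, the lower bound applies to all mechanisms and has the sharp constant in the limit. Third, the optimal noise is new, and it can beat both the Gaussian and the $K$-norm mechanisms by unbounded factors.

Several ideas come from other areas. The sets $D_\beta(\nu)$ are the zonoid trimmed regions of Koshevoy and Mosler \cite{KM}. Our mechanism is defined by a variational problem similar to the one for moment measures \cite{CK}, and its privacy is an optimality condition, in the manner of the Kiefer--Wolfowitz theorem \cite{KW}. The lower bound uses Gromov's Sobolev inequality \cite{Gromov} with an optimized norm, an idea found in \cite{LYZ}.

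\section{Fixed datasets on a convex domain}\label{sec:fixed}
A \emph{confidence procedure of level $1-\alpha$} consists of a mechanism $\M$, with any output space, and sets $A_z\subset\R^k$ such that $P(f(S)\in A_{\M(S)})\ge1-\alpha$ for every $S\in C^n$. We require only that $\{(z,x):x\in A_z\}$ be measurable. Put
\[
V_n=\inf\ \sup_{S\in C^n}\E\Vol(A_{\M(S)}),\qquad V=\lim_{n\to\infty}V_n,
\]
where the infimum is over all DP$(\eps,\delta)$ procedures of level $1-\alpha$. Appending a fixed row shows that $V_n$ is nondecreasing, so the limit exists.

We write $\tau=\eps+\delta$ and $\delta^*=\delta/(1-\alpha)$. The letter $c$ denotes absolute constants that may change from line to line, $\|\cdot\|$ is the Euclidean norm, and $h_L(y)=\max_{x\in L}\ip{y}{x}$ is the support function of a compact convex set $L$.

\subsection{Confidence regions}
For a probability measure $\nu$ on $K$ and $0<\beta\le1$, let
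\[
D_\beta(\nu)=\Big\{\int v\,d\rho(v):\ \rho\text{ a probability measure},\ \rho\le\nu/\beta\Big\}.
\]
This set is compact and convex. Its support function at $y$ is the mean of the upper $\beta$-tail of $\ip{y}{v}$ under $\nu$:
\begin{equation}\label{eq:support}
h_{D_\beta(\nu)}(y)=\min_{t\in\R}\Big\{t+\frac1\beta\int(\ip{y}{v}-t)_+\,d\nu(v)\Big\}.
\end{equation}
Define
\[
\Gamma(\eps,\delta)=\sup_{\nu,\beta}\ \frac{\Vol(D_\beta(\nu))^{1/k}}{\eps+\delta/\beta}.
\]
Directly from the definition,
\begin{equation}\label{eq:mono}
\Gamma(\eps,\delta)\le\Gamma(\eps,\lambda)\le(\delta/\lambda)\,\Gamma(\eps,\delta)\qquad\text{for }0<\lambda\le\delta .
\end{equation}

\begin{theorem}\label{th:main}
Let $k\ge1$, let $C\subset\R^k$ be any convex body, and let $0<\eps\le1$, $0<\delta\le1/100$ and $0<\alpha\le1/2$.

{\rm({\bf 1})} For every $n$,
\[
V_n^{1/k}\le k\,\Gamma(\eps,\delta^*)\exp\Big\{c\Big(\tau+\sqrt{\log(k/\alpha)/k}\Big)\Big\}.
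\]

{\rm({\bf 2})} Conversely,
\[
V^{1/k}\ge k\,\Gamma(\eps,\delta^*)\exp\big\{-c\big(\tau^{1/4}+k^{-1/2}\big)\big\}.
\]
\end{theorem}

Thus $V^{1/k}/(k\Gamma(\eps,\delta^*))$ lies between two absolute constants whenever $\alpha\ge e^{-k}$. For fixed $\alpha$ it tends to one as $k\to\infty$ and $\tau\to0$, at any relative rates and along any sequence of domains. Part (2) also extends the volume bound of \cite{HT} for estimation to $\delta>0$: an estimator whose error is at most $r$ with probability $1-\alpha$, in a norm with unit ball $B$, yields a region of volume $r^k\Vol(B)$.

The theorem has three limitations. For fixed $\eps$ it does not identify the constant. The lower bound concerns large datasets, and our proof needs $n$ exponential in $k$. Finally, it concerns continuous data; if the rows take finitely many values, then so does $f(S)$, and the optimal volume is zero.

We will use the following symmetrization. If $\bar\nu$ is an average of finitely many orthogonal images of $\nu$, then $D_\beta(\bar\nu)$ contains the Minkowski average of the corresponding images of $D_\beta(\nu)$. By the Brunn--Minkowski inequality,
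\begin{equation}\label{eq:symm}
\Vol(D_\beta(\bar\nu))\ge\Vol(D_\beta(\nu)).
\end{equation}
In particular, $\nu$ may be taken symmetric about the origin. Then $D_\beta(\nu)$ decreases in $\beta$, while $\beta D_\beta(\nu)$ increases on $(0,1/2]$. Hence for $\delta\le\eps/2$ the single depth $\beta=\delta/\eps$ gives $\Gamma(\eps,\delta)$ within a factor of two.

\subsection{The mechanism}
The $K$-norm mechanism adds noise with density proportional to $e^{-\eps\|x\|_K}$. Here $\|x\|_K$ is the least number of vectors from $K$, fractions allowed, whose sum is $x$. We keep this rule but limit the supply of vectors.

For a finite measure $\omega$ on $K$, of total mass $|\omega|$, put
\[
d_\omega(x)=\min\Big\{|\rho|:\ 0\le\rho\le\omega,\ \int v\,d\rho(v)=x\Big\},\qquad
I(\omega)=\int e^{-\eps d_\omega(x)}\,dx,
\]
where $d_\omega(x)=\infty$ if there is no such $\rho$. We charge a price for each unit of supply, and choose $\omega$ to
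\begin{equation}\label{eq:program}
\text{maximize}\quad\log I(\omega)-\lambda|\omega|,\qquad\text{where }\lambda=\log(1+\delta e^{-\eps}).
\end{equation}
The \emph{zonoid mechanism} releases $\M(S)=f(S)+U$, where $U$ has density $e^{-\eps d_\omega}/I(\omega)$ for a maximizer $\omega$. The measure $\omega$ does not depend on the data.

\begin{theorem}\label{th:mech}
Let $\eps>0$ and $\delta,\alpha\in(0,1)$. Let $f$ be any query, not necessarily a sum, whose differences on neighbors lie in a symmetric convex body $K$.

{\rm({\bf 1})} The maximum in \eqref{eq:program} is attained.

{\rm({\bf 2})} The zonoid mechanism is DP$(\eps,\delta)$.

{\rm({\bf 3})} Let $k_\alpha=k+\sqrt{2k\log(1/\alpha)}+\log(1/\alpha)$. The convex region
\[
CR=\{\theta\in\R^k:\ \eps\,d_\omega(\M(S)-\theta)+\lambda|\omega|\le k_\alpha\}
\]
contains $f(S)$ with probability at least $1-\alpha$, and $\Vol(CR)^{1/k}\le e^{\eps+\delta}k_\alpha\Gamma(\eps,\delta)$.
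\end{theorem}

\begin{proof}
(1) Some $\omega$ has $I(\omega)>0$, and always $I(\omega)\le|\omega|^k\Vol(K)$. A maximizing sequence therefore has bounded mass, and we may assume that $\omega_j\to\omega$ weakly. Any measures $\rho_j\le\omega_j$ have a weak limit point $\rho\le\omega$. Hence $d_\omega(x)\le\liminf_j d_{\omega_j}(x)$ for every $x$. The integrands are bounded by one and vanish outside a common compact set, so Fatou's lemma gives $I(\omega)\ge\limsup_j I(\omega_j)$.

(2) Fix $v\in K$, and let $\omega'$ be $\omega$ plus a unit mass at $v$. Then
\[
d_{\omega'}(x)\le\min\{d_\omega(x),\,d_\omega(x-v)+1\}.
\]
Let $p$ be the density of $U$. Since $\omega$ is a maximizer,
\[
\int\max\{p(x),\,e^{-\eps}p(x-v)\}\,dx\le I(\omega')/I(\omega)\le e^\lambda .
\]
Subtracting one and multiplying by $e^\eps$ gives $\int(p(x-v)-e^\eps p(x))_+\,dx\le\delta$, as required.

(3) For $0<a<1$ we have $d_{a\omega}(x)=a\,d_\omega(x/a)$, so $I(a\omega)=a^k\int e^{-a\eps d_\omega}$. Comparing $a\omega$ with $\omega$ in \eqref{eq:program} yields
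\[
\E\exp\{(1-a)(\eps d_\omega(U)+\lambda|\omega|)\}\le a^{-k}.
\]
The right-hand side is the moment generating function of the Gamma$(k,1)$ law at $1-a$. The Chernoff bound for that law \cite[Section 2.4]{BLM} gives the coverage.

The region is a reflected translate of $\{d_\omega\le t\}$, where $\eps t+\lambda|\omega|=k_\alpha$, and $t>0$ because the coverage is positive. Let $\bar\omega$ be the average of $\omega$ and its reflection in the origin. As in \eqref{eq:symm}, $\Vol\{d_\omega\le t\}\le\Vol\{d_{\bar\omega}\le t\}$. By symmetry, for each $y$ the maximum of $\int\ip{y}{v}\,d\rho$ over $\rho\le\bar\omega$ with $|\rho|\le t$ is attained with $|\rho|=t':=\min\{t,|\omega|/2\}$. Comparing support functions,
\[
\{d_{\bar\omega}\le t\}=t'\,D_{t'/|\omega|}\big(\bar\omega/|\omega|\big).
\]
By the definition of $\Gamma$,
\[
\Vol(CR)^{1/k}\le(\eps t'+\lambda|\omega|)\,\Gamma(\eps,\lambda)\le k_\alpha\Gamma(\eps,\lambda).
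\]
Now apply \eqref{eq:mono}, using $\delta e^{-\eps-\delta}\le\lambda\le\delta$.
\end{proof}

Since $d_\omega(x)$ is jointly convex in $(\omega,x)$, the noise is log-concave, and \eqref{eq:program} is a concave problem by Pr\'ekopa's theorem. If $K$ is a polytope, splitting mass among the vertices can only decrease $d_\omega$. The problem is then finite-dimensional, and $d_\omega(x)$ is the value of a linear program. For $k=1$ this gives truncated Laplace noise, as in \cite{Geng}. We make no claim about running time in general.

\medskip\noindent
\textit{Proof} of Theorem \ref{th:main}, Part (1). Put $\alpha_0=\alpha/k$ and $\pi=(1-\alpha)/(1-\alpha_0)$. With probability $1-\pi$ report the empty set. Otherwise use Theorem \ref{th:mech} with parameters $\eps$, $\delta/\pi$ and $\alpha_0$. This procedure is DP$(\eps,\delta)$ and has level $1-\alpha$. We have $\delta/\pi=(1-\alpha_0)\delta^*\le2\delta$ and $k_{\alpha_0}\le k\exp\sqrt{2\log(k/\alpha)/k}$, so the bound follows from \eqref{eq:mono}. \qed

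\medskip
The empty set serves only to replace $\delta$ by $\delta^*$. Without it, the bound on the $k$th root of the volume grows by a factor of at most $1/(1-\alpha)$.

\subsection{The lower bound}
Take $S$ random and consider the posterior law of $f(S)$ given the output. Privacy makes this law nearly invariant under shifts by vectors of $K$. If it had a sufficiently smooth density, the gradient $Y$ of the log-density would roughly satisfy $\E(\ip{Y}{v}-\eps)_+\le\delta$ for $v\in K$. By \eqref{eq:support}, this gives $\E h_L(Y)\le\eps+\delta/\beta$ for $L=D_\beta(\nu)$. On the other hand, Sobolev's inequality forces a density concentrated on a set of volume $V$ to have $\E h_L(Y)$ at least about $k(\Vol(L)/V)^{1/k}$.

The difficulty is that privacy controls finite differences rather than derivatives, and with probability $\delta$ it controls nothing. We must therefore smooth the posterior without spreading it much. Two lemmas, proved in the Appendix, carry this out.

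\begin{definition}
Let $Z$ be a random element and $X$ a random vector in $\R^k$. The pair $(Z,X)$ is \emph{$(\eps,\delta)$-stable on $K$} if $P((Z,X+v)\in E)\le e^\eps P((Z,X)\in E)+\delta$ for all $v\in K$ and all measurable $E$.
\end{definition}

The first lemma plays the role of the reduction to additive noise in \cite{BDKT}.

\begin{lemma}\label{le:reduce}
For each $\eta\in(0,1)$ there is a sequence $\zeta_n\to0$, depending only on $k$ and $\eta$, with the following property. If $S$ is uniform on $C^n$ and $\M$ is DP$(\eps,\delta)$ for some $\eps,\delta\ge0$, then $(\M(S),f(S))$ is $(\eps,\delta+\zeta_n)$-stable on $(1-\eta)K$.
\end{lemma}

\begin{lemma}\label{le:score}
Let $K$ be a symmetric convex body, $0<\eps\le1$, $0\le\delta\le1/50$ and $\alpha\le1/2$. Suppose that $(Z,\theta)$ is $(\eps,\delta)$-stable on $K$, that $P(\theta\in A_Z)\ge1-\alpha$, and that $\E\Vol(A_Z)\le V_0<\infty$. Then there are a random vector $Y$, not confined to a proper linear subspace, and a random variable $\chi\in[0,1]$ with $s:=\E\chi\ge(1-\alpha)/(1+90\tau)$, such that the following hold.

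{\rm({\bf 1})} Whenever $(Z,\theta)$ is $(\eps',\delta')$-stable on $K$,
\[
\E\big(\ip{Y}{v}-\eps'-\tau^{4/3}\big)_+\le e^{-\eps'}\delta'\qquad\text{for all }v\in K.
\]

{\rm({\bf 2})} For every compact convex set $L$ containing the origin,
\[
\E[\chi\,h_L(Y)]\ge s\,k\,\big(\Vol(L)/V_0\big)^{1/k}\exp\{-c(\tau^{1/4}+k^{-1/2})\}.
\]
\end{lemma}

\noindent
\textit{Proof} of Theorem \ref{th:main}, Part (2). Fix $V_0>V$, a probability measure $\nu$ on $K$, a depth $\beta$, and $\eta\in(0,1)$. For every $n$ there is a DP$(\eps,\delta)$ procedure of level $1-\alpha$ with expected volume at most $V_0$. Put $\delta_n=\delta+\zeta_n$ and $\tau_n=\eps+\delta_n$. By Lemma \ref{le:reduce}, for large $n$ we may apply Lemma \ref{le:score} on the body $(1-\eta)K$ with parameters $(\eps,\delta_n)$.

Let $L$ be the convex hull of $(1-\eta)D_\beta(\nu)$ and the origin, and put $t=\eps+\tau_n^{4/3}$. By \eqref{eq:support},
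\[
h_L(Y)\le t+\frac1\beta\int\big(\ip{Y}{(1-\eta)v}-t\big)_+\,d\nu(v).
\]
Multiply by $\chi$, take expectations, and use Part (1) of Lemma \ref{le:score}:
\[
\frac{\E[\chi h_L(Y)]}{s}\le\eps+\tau_n^{4/3}+\frac{\delta_n}{s\beta}
\le(1+c\tau_n^{1/3})\Big(\eps+\frac{\delta_n}{(1-\alpha)\beta}\Big).
\]
Combine this with Part (2) of that lemma and let $n\to\infty$. We obtain
\[
V_0^{1/k}\ge(1-\eta)\,k\,\frac{\Vol(D_\beta(\nu))^{1/k}}{\eps+\delta^*/\beta}\,\exp\{-c(\tau^{1/4}+k^{-1/2})\}.
\]
Let $\eta\downarrow0$ and $V_0\downarrow V$, and take the supremum over $\nu$ and $\beta$. \qed

\section{Adjusting queries to the Gaussian mechanism}\label{sec:gauss}
Suppose now, as in \cite{SR}, that the agency adds only Gaussian noise. The analyst may pose any query $g:C^n\to\R^m$, in any dimension $m$, with $\|g(S)-g(S')\|\le1$ for $S\sim S'$, and receives $g(S)+N(0,\sigma^2I)$. Define $V_{\rm adj}(\sigma)$ in the same way as $V$, with the infimum taken over such mechanisms. Let $\mathcal E$ be the ellipsoid of least volume containing $K$, and let $\mathcal X^2_{k,1-\alpha}$ be the $(1-\alpha)$-quantile of the chi-square law with $k$ degrees of freedom.

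\begin{theorem}\label{th:gauss}\leavevmode

{\rm({\bf 1})} Among queries $g=Tf$ with $T$ an invertible matrix, the least volume of the standard confidence ellipsoid is
\[
V_{\rm lin}(\sigma)=(\sigma^2\mathcal X^2_{k,1-\alpha})^{k/2}\Vol(\mathcal E).
\]

{\rm({\bf 2})} If $\sigma\ge100$ and $\alpha\le1/2$, then for every convex body $C$,
\[
V_{\rm adj}(\sigma)^{1/k}\ge\sigma\sqrt{(1-\alpha)k}\ \Vol(\mathcal E)^{1/k}\exp\{-c(\sigma^{-1/4}+k^{-1/2})\}.
\]
\end{theorem}

Part (1) is elementary and uses the same ellipsoid as \cite{NTZ}. For a box it gives the rescaling of \cite{SR}. Part (2) says that as $k,\sigma\to\infty$, nonlinear queries and nonstandard regions gain at most a factor $(1-\alpha)^{-1/2}$ per coordinate, which is below $1.03$ at the $95\%$ level. The proof uses only the privacy curve of the mechanism, so it applies to every $(1/\sigma)$-Gaussian DP mechanism in the sense of \cite{DRS}.

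\begin{proof}
(1) Let $B_2$ be the Euclidean unit ball. The query $Tf$ is allowed exactly when $K\subset T^{-1}B_2$, and its standard region is a translate of $(\sigma^2\mathcal X^2_{k,1-\alpha})^{1/2}\,T^{-1}B_2$.

(2) Put $\mu=1/\sigma$ and let $\mathcal L\sim N(\mu^2/2,\mu^2)$. By \cite{BW}, for every $\eps'\ge0$ the mechanism is DP$(\eps',\delta(\eps'))$, where
\begin{equation}\label{eq:curve}
\delta(\eps')=\E(1-e^{\eps'-\mathcal L})_+\le\E(\mathcal L-\eps')_+ .
\end{equation}
In particular it is DP$(\mu,\mu)$. Fix $V_0>V_{\rm adj}(\sigma)$ and apply Lemmas \ref{le:reduce} and \ref{le:score} as before, with $\tau_n=2\mu+\zeta_n$. Integrating Part (1) of Lemma \ref{le:score} over $\eps'\ge0$ gives
\[
\E\big(\ip{Y}{v}-\tau_n^{4/3}\big)_+^2\le\E\mathcal L_+^2+2\zeta_n,\qquad v\in(1-\eta)K.
\]
Add the same inequality for $-v$ and use the triangle inequality in $L^2$:
\[
(\E\ip{Y}{v}^2)^{1/2}\le\mu_n:=\mu+\mu^2+\tau_n^{4/3}+2\sqrt{\zeta_n}.
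\]
Thus $J=\E YY^T$ is finite and nonsingular, and the ellipsoid $L=\{v:v^TJv\le1\}$ satisfies $(1-\eta)K\subset\mu_nL$. Hence $\Vol(L)^{1/k}\ge(1-\eta)\Vol(\mathcal E)^{1/k}/\mu_n$. Also $\E h_L(Y)^2=\E Y^TJ^{-1}Y=k$, so $\E[\chi h_L(Y)]\le\sqrt{sk}$ by the Cauchy--Schwarz inequality. Insert both bounds in Part (2) of Lemma \ref{le:score}, and let $n\to\infty$, $\eta\downarrow0$ and $V_0\downarrow V_{\rm adj}(\sigma)$.
\end{proof}

\section{Two examples}\label{sec:examples}
Let $\sigma(\eps,\delta)$ be the least noise level at which the Gaussian mechanism with unit sensitivity is DP$(\eps,\delta)$. We evaluate $\Gamma$ for two families of domains. The calculations are in the Appendix.

\begin{theorem}\label{th:examples}
Fix $\alpha\in(0,1/2]$.

{\rm({\bf 1})} Let $C$ be a box. If $k\to\infty$ and $\eps\to0$ with $\delta/\eps$ fixed, then
\[
\big(V/V_{\rm lin}(\sigma(\eps,\delta^*))\big)^{1/k}\to1 .
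\]

{\rm({\bf 2})} Let $K$ be the unit ball of the $\ell_q$ norm, $1\le q\le2$. Let $\eps\le1$ and $\delta\le1/100$, and suppose that $\ell=\lfloor\log_2(\eps/\delta)\rfloor$ satisfies $1\le\ell\le k$. Then, up to factors depending only on $\alpha$,
\[
V^{1/k}\asymp\frac{\ell^{\,1-1/q}}{\eps},\qquad V_{\rm lin}(\sigma(\eps,\delta))^{1/k}\asymp\frac{\ell^{\,1/2}}{\eps}.
\]
\end{theorem}

By Part (1), the rescaling of \cite{SR} is asymptotically optimal among all private mechanisms, apart from the change from $\delta$ to $\delta^*$. In Part (2) the best linear adjustment loses a factor $\ell^{1/q-1/2}$ per coordinate. By Theorem \ref{th:gauss}, once $\sigma\ge100$ no other adjustment avoids this loss, so the agency has to change its noise. The $K$-norm mechanism gives order $k^{1-1/q}/\eps$ here. For $1<q<2$ and $1\ll\ell\ll k$, the zonoid mechanism therefore improves on both classical mechanisms by unbounded factors.

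\section{Appendix}
\textbf{\textit{Proof} of Lemma \ref{le:reduce}}. Write $v=(1-\eta)(a-b)$ with $a,b\in C$. The set $C_v=\{x\in C:x-v\in C\}$ contains $(1-\eta)a+\eta C$, so it occupies a fraction $\pi\ge\eta^k$ of $C$. Let $n_1(S)$ and $n_2(S)$ count the rows of $S$ in $C_v$ and in $C_v-v$. Each is Binomial$(n,\pi)$.

When $n_1(S)\ge1$, choose one of the rows in $C_v$ uniformly and subtract $v$ from it. This gives a neighbor $S'$ with $f(S')=f(S)-v$. A given dataset $S'$ arises in $n_2(S')$ ways, each time from a dataset with at most $n_1(S')+1$ rows in $C_v$. Translations preserve volume. Hence the law of $S'$ on the event $\{n_1(S)\ge1\}$ has density at least $n_2/(n_1+1)$ with respect to the uniform law. By Chebyshev's inequality, $\E(1-n_2/(n_1+1))_+\le\zeta_n$ for a sequence $\zeta_n\to0$ that depends only on $\eta^k$. Therefore
\begin{align*}
P\big((\M(S),f(S)+v)\in E\big)&\le\zeta_n+P\big((\M(S'),f(S')+v)\in E,\ n_1(S)\ge1\big)\\
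&\le\zeta_n+\delta+e^\eps P\big((\M(S),f(S))\in E\big).
\end{align*}
The last step applies the privacy inequality conditionally on $(S,S')$. \qed

\medskip
From now on, densities of pairs $(Z,X)$ are taken with respect to the product of the law of $Z$ and Lebesgue measure. Unless stated otherwise, we suppress the argument $z$, integrals extend over $z$ as well as $x$, and shifts and gradients act on $x$. For a pair with density $p$ and a symmetric $K$, stability means that
\begin{equation}\label{eq:stable}
\int\big(p(x+v)-e^\eps p(x)\big)_+\le\delta\qquad\text{for all }v\in K .
\end{equation}
It implies $\int|p(x+v)-p(x)|\le2(1-e^{-\eps}+\delta)\le2\tau$. Stability is preserved when independent noise is added to $X$.

The next lemma bounds the effect of Gaussian smoothing. Its exceptional probability does not grow with the number $N$ of directions, which is why Theorem \ref{th:main} needs no relation between $\delta$ and $k$.

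\begin{lemma}\label{le:smooth}
Let $K,\eps,\delta$ be as in Lemma \ref{le:score}, and let $(Z,X)$ be $(\eps,\delta)$-stable on $K$ with a bounded density $p$. Let $u_1,\ldots,u_N\in K$ and $\kappa\ge1$. Put $X'=X+\sum_iW_iu_i$, where the $W_i$ are iid $N(0,\kappa^2)$ and independent of $(Z,X)$, and let $q$ be the density of $(Z,X')$. Then there is a set $G$ with $P((Z,X)\notin G)\le4\delta+\tau/50$ such that
\[
\E\Big[\log_+\frac{p(X)}{q(X')}\,;\ (Z,X)\in G\Big]\le1+cN\kappa\tau\log(3\kappa/\tau).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: at most points, few directions have a narrow peak.} Put $\gamma=\tau/1000$ and $R_j=4^j/\gamma$, and define
\[
r_i(x)=\frac{p(x)}{\int_{-1}^1p(x+tu_i)\,dt},\qquad
\Lambda(x)=\sum_{j\ge1}\frac{\#\{i:r_i(x)>R_j\}}{N}.
\]
The integral here is over $t$ only, and $r_i=0$ where $p=0$. We claim that
\begin{equation}\label{eq:Lambda}
\E\min\{\Lambda(X),1\}\le4\delta+\tau/50 .
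\end{equation}

Fix a sequence of indices $i_1,i_2,\ldots$ in $\{1,\ldots,N\}$. Let $T_j$ be independent and uniform on $[-2^{-j-1},2^{-j-1}]$, and put $H=\sum_jT_ju_{i_j}$, independent of $(Z,X)$. Let $H'$ be an independent copy of $H$, and put $\bar p(y)=\E p(y-H')$. Note that $H-H'\in K$.

Where $p(x)>2e^\eps\bar p(x+H)$, we have
\[
p(x)\le2\big(p(x)-e^\eps\bar p(x+H)\big)\le2\,\E_{H'}\big(p(x)-e^\eps p(x+H-H')\big)_+ .
\]
By \eqref{eq:stable}, the event $F=\{p(X)\le2e^\eps\bar p(X+H)\}$ thus has probability at least $1-2\delta$. Moreover,
\begin{equation}\label{eq:change}
P\big(F,\ r_{i_j}(X)>R_j\big)\le2e^\eps\int\bar p(y)\,P\big(r_{i_j}(y-H)>R_j\big).
\end{equation}
Fix $z$, $y$ and all the variables $T_l$ with $l\ne j$. As $T_j$ varies, $y-H$ runs over a segment in direction $u_{i_j}$. At each point of this segment, the denominator of $r_{i_j}$ is at least the integral of $p$ over the whole segment. By Markov's inequality, the values of $T_j$ for which $r_{i_j}>R_j$ have Lebesgue measure at most $1/R_j$, and hence probability at most $2^j/R_j$. Summing \eqref{eq:change} over $j$ gives
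\[
P\big(r_{i_j}(X)>R_j\text{ for some }j\big)\le2\delta+2e^\eps\gamma .
\]
Now choose the indices independently and uniformly. Given $(Z,X)$, the last event has probability at least $1-e^{-\Lambda(X)}\ge\min\{\Lambda(X),1\}/2$. This proves \eqref{eq:Lambda}.

Let $G=\{\Lambda\le1\}$ and $p_G=p1_G$. Then $G$ has the required probability. Since $(\log(\gamma r/4))_+\le\log4\cdot\#\{j:r>R_j\}$, inequality \eqref{eq:Lambda} also gives
\begin{equation}\label{eq:tails}
\sum_i\int p_G\,\big(\log(\gamma r_i/4)\big)_+\le cN\tau .
\end{equation}

\emph{Step 2: from one direction to all.} Let $\psi(a,b)=a\log(a/b)-a+b\ge0$. We use subadditivity of entropy together with its variational formula \cite[Chapter 4]{BLM}. If $\xi\ge0$ is a bounded function of independent variables $W_1,\ldots,W_N$, and $\xi_i\ge0$ is any function of the variables other than $W_i$, then
\[
\E\psi(\xi,\E\xi)\le\sum_i\E\psi(\xi,\xi_i).
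\]
Put $p_i(x)=\E p(x-W_iu_i)$. For fixed $(z,y)$, apply this inequality with
\[
\xi=p_G\Big(y-\sum_lW_lu_l\Big),\qquad \xi_i=p_i\Big(y-\sum_{l\ne i}W_lu_l\Big).
\]
We have $\E\xi\le q(y)$, and $a\log_+(a/b)\le\psi(a,b)+a$. Integrating over $(z,y)$ therefore yields
\begin{equation}\label{eq:tensor}
\E\Big[\log_+\frac{p(X)}{q(X')}\,;\ (Z,X)\in G\Big]\le1+\sum_i\E\int\psi\big(p_G(x),\,p_i(x+W_iu_i)\big).
\end{equation}

For $a\le b$ we have $\psi(a,b)\le b-a$, and for $a>b$ we have $\psi(a,b)\le(a-b)\log(a/b)$. Hence for every $M\ge1$,
\begin{equation}\label{eq:split}
\psi(a,b)\le M|a-b|+a\big(\log(a/b)-M\big)_+ .
\end{equation}
We take $M=\log(4/\gamma)+\log(3\kappa)+1+4\log(1/\gamma)$, which is at most $c\log(3\kappa/\tau)$.

For the first term of \eqref{eq:split}, a shift by $wu_i$ is a sum of $\lceil|w|\rceil$ shifts in $K$. With $W_i'$ an independent copy of $W_i$,
\[
\E\int|p_G(x)-p_i(x+W_iu_i)|\le P((Z,X)\notin G)+2\tau\,\E\big\lceil|W_i-W_i'|\big\rceil\le c\kappa\tau .
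\]
For the second term, let $\varphi_\kappa$ be the $N(0,\kappa^2)$ density. Then $p_i(x+W_iu_i)\ge\varphi_\kappa(|W_i|+1)\int_{-1}^1p(x+tu_i)\,dt$, and so
\[
\Big(\log\frac{p(x)}{p_i(x+W_iu_i)}-M\Big)_+\le\Big(\log\frac{\gamma r_i(x)}4\Big)_++\Big(\frac{W_i^2}{\kappa^2}-4\log\frac1\gamma\Big)_+ .
\]
The first summand on the right is controlled by \eqref{eq:tails}. The second has expectation at most $c\gamma$, because $t_+\le4e^{t/4}$ and $\E e^{W_i^2/(4\kappa^2)}=\sqrt2$. Substituting these bounds in \eqref{eq:tensor} proves the lemma.
\end{proof}

\noindent
\textbf{\textit{Proof} of Lemma \ref{le:score}}. Let $X$ be $\theta$ plus an independent vector uniform on $K$. The pair $(Z,X)$ has a bounded density $p$, with $\int p(z,x)\,dx=1$ for each $z$. By stability,
\[
P(X\in A_Z)\ge e^{-\eps}(1-\alpha-\delta).
\]

\emph{Step 1: the smoothing kernel.} Choose $u_1,\ldots,u_{2k}\in K$ to maximize the determinant of $\Sigma=\sum_iu_iu_i^T$. We use the exchange argument of optimal design; see, e.g., \cite{MSTX}. Replacing $u_i$ by $v\in K$ multiplies the determinant by
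\[
(1-u_i^T\Sigma^{-1}u_i)(1+v^T\Sigma^{-1}v)+(u_i^T\Sigma^{-1}v)^2,
\]
so this number is at most one. Sum over $i$ and use $\sum_iu_i^T\Sigma^{-1}u_i=k$. It follows that $v^T\Sigma^{-1}v\le1$ for all $v\in K$.

Apply Lemma \ref{le:smooth} with these vectors and $\kappa=2\tau^{-2/3}$. Its bound is then at most $1+ck\tau^{1/4}$. For each $z$, the function $q(z,\cdot)$ is the convolution of a probability density with $N(0,\kappa^2\Sigma)$. It is positive, smooth and bounded uniformly in $z$, and its gradient is integrable. Set
\[
Y=\nabla\log q(Z,X').
\]
If $\ip{Y}{v}=0$ almost surely for some $v\neq0$, then $q(z,\cdot)$ is constant in direction $v$, which is impossible for a density.

\emph{Step 2: proof of Part (1).} The function $q(x)\exp\{x^T\Sigma^{-1}x/(2\kappa^2)\}$ is a mixture of exponentials of linear functions, and so it is log-convex. Hence for $v\in K$,
\[
\ip{\nabla\log q(x)}{v}\le\log\frac{q(x+v)}{q(x)}+\frac{v^T\Sigma^{-1}v}{2\kappa^2}\le\log\frac{q(x+v)}{q(x)}+\tau^{4/3}.
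\]
The pair $(Z,X')$ inherits $(\eps',\delta')$-stability. Since $\log_+t\le(t-1)_+$,
\[
\E\big(\ip{Y}{v}-\eps'-\tau^{4/3}\big)_+\le e^{-\eps'}\int\big(q(x+v)-e^{\eps'}q(x)\big)_+\le e^{-\eps'}\delta'.
\]

\emph{Step 3: keeping the part of $q$ where it is large.} Put
\[
s=e^{-\eps}(1-\alpha-\delta)-4\delta-\tau/50 .
\]
Our assumptions give $1/15\le s<1$ and $1-\alpha\le s+6\tau\le s(1+90\tau)$. The law of $(Z,X)$ has no atoms, so there is a set $B\subset G\cap\{(z,x):x\in A_z\}$ with $\int_Bp=s$. The measure of $B$ is at most $V_0$, and Jensen's inequality gives $\int_Bp\log p\ge s\log(s/V_0)$. By Lemma \ref{le:smooth},
\begin{equation}\label{eq:large}
\E[\log q(X');\ (Z,X)\in B]\ge s\log(s/V_0)-1-ck\tau^{1/4}.
\end{equation}

Let $a=k^{-1/2}$ and $w=\min\{1,(q/t)^a\}$, where $t>0$ is chosen, by continuity, so that $\int qw=s$. Put $g=qw$ and $\chi=w(Z,X')$, so that $\E\chi=s$. Where $q\ge t$ we have $g=q$. Where $q<t$,
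\[
g\log(g/t)=(1+1/a)\,q\,w\log w\ge-q/a .
\]
Thus $g\log g$ is integrable, and
\[
\int g\log(g/t)\ge\E\log_+\frac{q(X')}t-\frac1a\ge\E\Big[\log\frac{q(X')}t\,;\ (Z,X)\in B\Big]-\frac1a .
\]
The terms $s\log t$ on the two sides cancel. With \eqref{eq:large} we obtain
\begin{equation}\label{eq:entropy}
\int g\log g\ge s\log(s/V_0)-1-ck\tau^{1/4}-\sqrt k .
\end{equation}

\emph{Step 4: proof of Part (2).} We use the anisotropic Sobolev inequality \cite{Gromov,FMP}. For a nonnegative $u\in W^{1,1}(\R^k)$ and a compact convex set $L$ containing the origin,
\[
\int h_L(\nabla u)\,dx\ge k\Vol(L)^{1/k}\,\|u\|_{k/(k-1)} .
\]
For $k=1$ the norm is the supremum norm. The other sign convention, with $-\nabla u$, follows on replacing $L$ by $-L$. If $u$ has integral $m\in(0,1]$, Jensen's inequality gives
\[
\|u\|_{k/(k-1)}\ge m\exp\Big\{\frac1k\int\frac um\log\frac um\,dx\Big\}\ge m\exp\Big\{\frac1{km}\int u\log u\,dx\Big\}.
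\]
Apply both inequalities to $u=g(z,\cdot)$, which is a Lipschitz function of $q(z,\cdot)$ vanishing at zero, and which has integral $m_z\le1$. Then integrate over $z$ and use Jensen's inequality with the weights $m_z/s$:
\[
\int h_L(\nabla g)\ge s\,k\Vol(L)^{1/k}\exp\Big\{\frac1{ks}\int g\log g\Big\}.
\]
Almost everywhere $\nabla g$ equals $w\nabla q$ or $(1+a)w\nabla q$. Since $h_L\ge0$, the left-hand side is at most $(1+a)\E[\chi h_L(Y)]$. Part (2) now follows from \eqref{eq:entropy} and $s\ge1/15$. \qed

\medskip\noindent
\textbf{\textit{Proof} of Theorem \ref{th:examples}}. Let $\mathcal N$ be standard normal, with density $\varphi$. The function $\Psi(z)=\E(\mathcal N-z)_+/z$ decreases from $\infty$ to $0$ on $(0,\infty)$. Differentiating the exact formula in \eqref{eq:curve} with respect to $\mu$ shows that $\sigma=\sigma(\eps,\delta)$ satisfies
\[
\delta=\int_0^{1/\sigma}\varphi(\eps/u)\,e^{\eps/2-u^2/8}\,du .
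\]
Also $\int_0^{1/\sigma}\varphi(\eps/u)\,du=\eps\Psi(\eps\sigma)$. Therefore
\begin{equation}\label{eq:calib}
e^{-1/(8\sigma^2)}\,\Psi(\eps\sigma)\le\delta/\eps\le e^{\eps/2}\,\Psi(\eps\sigma).
\end{equation}
For $\eps\le1$ and $\delta\le1/50$ we have $\sigma\ge1$, since $\eps=\sigma=1$ corresponds to $\delta>0.12$.

\emph{Part (1).} By affine invariance we may take $K=[-1,1]^k$, so that $\mathcal E=\sqrt k\,B_2$. Define $z$ by $\Psi(z)=\delta^*/\eps$. By \eqref{eq:calib}, $\eps\sigma(\eps,\delta^*)\to z$, and hence
\begin{equation}\label{eq:box}
V_{\rm lin}(\sigma(\eps,\delta^*))^{1/k}\sim k\,(z/\eps)\Vol(B_2)^{1/k}.
\end{equation}
Use the rescaled Gaussian mechanism in place of the zonoid mechanism in the proof of Theorem \ref{th:main}, Part (1). This shows that $V^{1/k}$ is at most $1+o(1)$ times \eqref{eq:box}.

For the lower bound, let $\nu$ be uniform on $\{-1,1\}^k$. Put $\beta=P(\mathcal N>z)<1/2$ and
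\[
b=\E[\mathcal N\mid\mathcal N>z]=(z/\eps)(\eps+\delta^*/\beta).
\]
Write $h$ for the support function of $D_\beta(\nu)$, and fix $\eta>0$. Split a unit vector as $y=y'+y''$, where $y'$ holds the coordinates larger than $\eta$ in absolute value. Then $\|y'\|_1\le1/\eta$.

The mean central limit theorem \cite{Goldstein} bounds the $L^1$-Wasserstein distance between the law of $\ip{y''}{v}$ under $\nu$ and $N(0,\|y''\|^2)$ by $\sum_i|y_i''|^3/\|y''\|^2\le\eta$. The function $h$ is convex and invariant under sign changes. Together with \eqref{eq:support}, this gives
\[
h(y)\ge h(y'')\ge b\|y''\|-\eta/\beta .
\]
Since $\beta\le1/2$, Khintchine's inequality also gives $h(y)\ge\int|\ip{y}{v}|\,d\nu\ge1/2$. So if $\|x\|\le b$ and $\|x\|_\infty\le\eta^2$, then
\[
\ip{x}{y}\le\eta+b\|y''\|\le(1+4\eta/\beta)\,h(y).
\]
Thus all such $x$ lie in $(1+4\eta/\beta)D_\beta(\nu)$. They fill a fraction of $bB_2$ that tends to one as $k\to\infty$. As $\eta$ is arbitrary, $\Gamma(\eps,\delta^*)\ge(1-o(1))(z/\eps)\Vol(B_2)^{1/k}$. Theorem \ref{th:main}, Part (2), and \eqref{eq:box} complete the argument.

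\emph{Part (2).} We show that
\begin{equation}\label{eq:lq}
\ell^{\,1-1/q}\le\eps k\,\Gamma(\eps,\delta)\le6e\,\ell^{\,1-1/q}.
\end{equation}
For the first inequality, let $\nu$ be uniform on the vectors with exactly $\ell$ nonzero coordinates, each equal to $\pm\ell^{-1/q}$. For $x\in[-1,1]^k$, the function $\prod_{i:v_i\ne0}(1+x_i\operatorname{sign}v_i)$ is a probability density with respect to $\nu$. It is bounded by $2^\ell$, and the mean of $v$ under it is $\ell^{1-1/q}x/k$. So for $\beta=2^{-\ell}\ge\delta/\eps$, the set $D_\beta(\nu)$ contains a cube of side $2\ell^{1-1/q}/k$, while $\eps+\delta/\beta\le2\eps$.

For the second inequality, \eqref{eq:symm} allows us to assume that $\nu$ is invariant under sign changes. Since $\log\cosh t\le|t|^q$, we have $\int e^{t\ip{y}{v}}d\nu\le e^{t^q}$ for $y\in\{-1,1\}^k$ and $t>0$. Take $t=\ell^{1/q}$ and apply Jensen's inequality:
\[
h_{D_\beta(\nu)}(y)\le\ell^{-1/q}\big(\ell+\log(1/\beta)\big)\le3\ell^{1-1/q}\Big(1+\frac{\delta}{\eps\beta}\Big).
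\]
Here we used $\log(1/\beta)\le\log(\eps/\delta)+\delta/(\eps\beta)$ and $\log(\eps/\delta)\le2\ell$. Thus $D_\beta(\nu)$ lies in an $\ell_1$ ball of this radius. The unit $\ell_1$ ball has volume at most $(2e/k)^k$, which proves \eqref{eq:lq}.

The order of $V^{1/k}$ follows from \eqref{eq:lq}, \eqref{eq:mono} and Theorem \ref{th:main}. Finally, $\mathcal E=B_2$ and $\Vol(B_2)^{1/k}\asymp k^{-1/2}$, while \eqref{eq:calib} gives $\eps\sigma(\eps,\delta)\asymp\sqrt\ell$. This is the stated order of $V_{\rm lin}^{1/k}$. \qed

\end{document}
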